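# A Short Proof of the Linear Programming Bounds on Password Guessing Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_G$ be the probability that an attacker who knows the password distribution guesses a random user's password within $G$ attempts. Blocki and Liu bound $\lambda_G$ from both sides with two linear programs built from $N$ independent samples. We give a short proof of these bounds, in which one estimate for the binomial density handles both programs. We also show that their theorem is false with its printed failure probability. Doubling the tolerances of the programs restores that probability. In the parameter range of their experiments, it suffices to double the first tolerance.

## I. Introduction

An organization choosing a lockout threshold or a hashing cost needs to know how many accounts an attacker can crack with $G$ guesses each. The conservative answer is $\lambda_G$, the total probability of the $G$ likeliest passwords. This number depends on a distribution that the organization sees only through a sample, and the sample reveals little about any individual rare password.

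The main theorem of Blocki and Liu [1, Theorem 8] gives confidence bounds on $\lambda_G$ even when $G$ exceeds the sample size. It minimizes and maximizes $\lambda_G$ over histograms on a geometric mesh that are consistent with the sample. The proof passes through two idealized programs and four lemmas, and ends with separate analyses of rounding down and rounding up. We ask two questions. Can the final programs be analyzed directly? With what confidence do their bounds hold?

### A. Our Contributions

**A Direct Proof.** Let $X$ be the probability of a randomly drawn password. The Good–Turing constraints of [1] are bounds on expectations of binomial densities evaluated at $X$. We round $X$ to the mesh, rescale its law, and take the result as our feasible point. The mesh error in both programs is then controlled by taking expectations in one pointwise estimate (Lemma 2). No intermediate program is needed. Section III contains the entire proof.

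**The Failure Probability.** The printed failure probability is a sum of terms $2\exp(-2t_i^2/N)$, one for each constraint $i$. Its derivation assumes that changing one sample changes the number of passwords of a given frequency by at most $1$. The change can be $2$, as when two singletons become a pair. This affects the statement as well as the proof: Theorem 3 gives counterexamples to both printed inequalities.

We therefore prove the theorem with $1/2$ in place of the constant $2$ in the exponent. A separate argument, which the main proof does not use, recovers the constant $2$ for every $i\ge1$ when $N\ge2\cdot10^5$ and the tolerances are at most $0.1$.

**Other Differences from the Printed Statement.** The programs are exactly those of [1], and our lower bound covers all parameters allowed by the lemmas of [1]. Our upper bound has two conditions.

- The mesh must reach the largest password probability. This is necessary, and is implicit in [1].
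- A mild condition $(*)$ on the fineness of the mesh replaces their assumption $\epsilon_{3,i}<1$. Their parameters satisfy it by a wide margin, and we also cover the case that their rounding argument handles. We do not prove that $(*)$ is necessary.

### B. Related Work

**Estimating Properties of Distributions:** Fitting a histogram on a geometric mesh by linear programming is due to Valiant and Valiant [2]. The two programs studied here, and the plan of obtaining a feasible point by rounding the true distribution, are due to Blocki and Liu [1]. We know of no other proof of their theorem. Lemma 1 is the Good–Turing calculation [3] in the form used in [1]. McAllester and Schapire [4] earlier applied bounded differences to Good–Turing estimates.

**Concentration of Occupancy Counts:** Ben-Hamou, Boucheron and Ohannessian [5] and Bartroff, Goldstein and Işlak [6] prove Bernstein-type bounds for the number of symbols seen exactly $k$ times. We need a particular constant and prove it directly. Our supermartingale is in the spirit of the interpolation proofs of Brascamp–Lieb-type inequalities by Carlen, Lieb and Loss [7].

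## II. Attack Model and Notation

### A. Notation

The distribution $\mathcal P$ gives probabilities $p_1\ge p_2\ge\cdots$ to passwords $w=1,2,\ldots$, padded with zeros if the support is finite. The sample $S$ consists of $N$ independent draws, and $F_k$ counts the passwords that occur exactly $k$ times in $S$. We write
$$b_i(x)=\binom Ni x^i(1-x)^{N-i}.$$
This function increases on $[0,i/N]$ and decreases on $[i/N,1]$.

Let $X=p_w$, where $w$ is drawn from $\mathcal P$, and put
$$M_i=\mathbb E\,b_i(X)=\sum_w p_w\,b_i(p_w).$$

### B. Attacker Model

The attacker knows $\mathcal P$ and has an integer budget of $G\ge0$ guesses. Guessing in order of probability succeeds with probability $\lambda_G=p_1+\cdots+p_G$.

## III. Theoretical Upper/Lower Bounds

The only outside result used in this section is the following.

**Theorem 1** (McDiarmid [8]). *Let $Z$ be a function of $N$ independent random variables that changes by at most $d$ when any one of them is changed. Then, for $t\ge0$,*
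$$\Pr[|Z-\mathbb EZ|>t]\le2\exp\left(-\frac{2t^2}{Nd^2}\right).$$

### A. The Linear Programs

Fix $q>1$ and a mesh $x_1>\cdots>x_\ell$ with $x_j=qx_{j+1}$, $1/q<x_1\le1$ and $qx_\ell\le1/N$. (In [1], $x_\ell=10^{-4}/N$.) Fix an integer $0\le i'<N$. For each $0\le i\le i'$, fix a tolerance $\epsilon_{2,i}\in[0,1]$ and a positive threshold $\hat x_i$ with $i/N\le\hat x_i<1/q$. Define
$$\epsilon_{3,i}=\frac1{q^{i+1}}\left(\frac{1-\hat x_i}{1-q\hat x_i}\right)^{N-i}-1,\qquad R_i=\frac{b_i(\hat x_i)}{b_i(q\hat x_i)}=q(1+\epsilon_{3,i}),$$
$$L_i=\frac{(i+1)(F_{i+1}-1)}{N-i}-\epsilon_{2,i},\qquad U_i=\frac{(i+1)F_{i+1}}{N-i}+\epsilon_{2,i}.$$

The variables are $h_1,\ldots,h_\ell,c\ge0$ and $p\in[0,1]$. Intuitively, $h_j$ counts the passwords of probability $x_j$, and $p$ is the mass below the mesh. For $z\le1/N$ we abbreviate
$$A_i=\sum_{j\le\ell}h_jx_jb_i(x_j),\qquad L_i(z)=L_i-p\max_{[0,z]}b_i,\qquad U_i(z)=U_i-p\min_{[0,z]}b_i.$$
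The minimum and maximum are $b_0(z)$ and $1$ for $i=0$, and $0$ and $b_i(z)$ for $i\ge1$. This notation merges the two cases that [1] lists separately.

Each program depends on an index $idx\in\{1,\ldots,\ell+1\}$. We set $h_{\ell+1}=G$, and the objective is
$$V=\sum_{j<idx}h_jx_j+c\,x_{idx}.$$

> **Linear Programming Task 1: LPlower.** Set $x_{\ell+1}=0$. Minimize $V$ subject to
> 1. $\sum_{j<idx}h_j+c=G$;
> 2. $q^{-(i+1)}L_i(qx_\ell)\le A_i\le(1+\epsilon_{3,i})U_i(qx_\ell)+b_i(\hat x_i)$ for $0\le i\le i'$;
> 3. $(1-p)/q\le\sum_{j\le\ell}h_jx_j\le1-p$;
> 4. $c\le h_{idx}$.

> **Linear Programming Task 2: LPupper.** Set $x_{\ell+1}=x_\ell$. Maximize $V$ subject to
> 1. $\sum_{j<idx}h_j+c=G$;
> 2. $\dfrac{L_i(x_\ell)-b_i(q\hat x_i)}{1+\epsilon_{3,i}}\le A_i\le q^{i+1}U_i(x_\ell)$ for $0\le i\le i'$;
> 3. $1-p\le\sum_{j\le\ell}h_jx_j\le q(1-p)$;
> 4. $c\le h_{idx}$.

Let $\mathtt{LPLB}(S,G)$ be the minimum of LPlower over $idx$, and let $\mathtt{LPUB}(S,G)$ be the maximum of LPupper over $idx$. Infeasible programs have value $+\infty$ and $-\infty$, respectively. Put
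$$t_i=\frac{(N-i)\epsilon_{2,i}}{i+1}.$$

**Theorem 2.** *For every $\mathcal P$, the following hold simultaneously for all $G$, except with probability at most*
$$\delta=2\sum_{i=0}^{i'}\exp\left(-\frac{t_i^2}{2N}\right).$$

*(a) $\lambda_G\ge\mathtt{LPLB}(S,G)$.*

*(b) $\lambda_G\le\mathtt{LPUB}(S,G)$, provided that $p_1\le x_1$ and, for each $i\le i'$,*
$$q^2\hat x_i<1\quad\text{and}\quad b_i(q\hat x_i)\le4\,b_i(q^2\hat x_i).\tag{$*$}$$

### B. Two Lemmas

The first lemma relates the sample to the expectations $M_i$.

**Lemma 1.** *If $|F_{i+1}-\mathbb EF_{i+1}|\le t_i$, then $L_i\le M_i\le U_i$.*

*Proof.* Sum the identity $x\,b_i(x)=\frac{i+1}{N-i}(1-x)\,b_{i+1}(x)$ over $x=p_1,p_2,\ldots$ to get
$$M_i=\frac{i+1}{N-i}\left(\mathbb EF_{i+1}-M_{i+1}\right).$$
Now use $0\le M_{i+1}\le1$. ∎

The second lemma says that one mesh step cannot increase $b_i$ by much, and can decrease it sharply only where it is already small.

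**Lemma 2.** *If $0<u\le v\le\min(qu,1)$, then*
$$b_i(v)\le q^i\,b_i(u)\qquad\text{and}\qquad b_i(u)\le R_i\,b_i(v)+b_i(\hat x_i).$$
*Under $(*)$, the last term can be replaced by $b_i(q\hat x_i)$.*

*Proof.* We drop the subscript $i$. The first inequality follows from $v\le qu$ and $1-v\le1-u$.

For the second, the ratio
$$r(x)=\frac{b(x)}{b(qx)}=q^{-i}\left(\frac{1-x}{1-qx}\right)^{N-i}$$
increases on $(0,1/q)$, and $r(\hat x)=R\ge1$. Since $b$ is unimodal,
$$b(v)\ge\min\{b(u),b(qu)\}\ge b(u)/r(z)\qquad\text{whenever }\max(u,\hat x)\le z<1/q.\tag{1}$$
If $u\le\hat x$, taking $z=\hat x$ gives $b(u)\le R\,b(v)$. If $u>\hat x$, then $b(u)\le b(\hat x)$. This proves the second inequality.

Now assume $(*)$. If $u\ge q\hat x$, then $b(u)\le b(q\hat x)$, so only the case $\hat x<u<q\hat x$ remains. There (1) with $z=q\hat x$ gives $b(u)\le4b(v)$, and hence
$$b(u)^2\le4\,b(v)\,b(\hat x)=4R\,b(v)\,b(q\hat x)\le\bigl(R\,b(v)+b(q\hat x)\bigr)^2.\qquad∎$$

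### C. Proof of Theorem 2

Changing one sample affects the frequencies of at most two passwords, so it changes $F_{i+1}$ by at most $2$. By Theorem 1 and Lemma 1, except with probability $\delta$, we have $L_i\le M_i\le U_i$ for all $i\le i'$. Fix such a sample.

**The feasible point.** Let $p=\Pr[X<x_\ell]$. Write $\mathbb E'[Y]=\mathbb E[Y\mathbf 1_{X\ge x_\ell}]$ and $B_i=\mathbb E'b_i(X)$. The difference $M_i-B_i$ is the integral of $b_i(X)$ over the event $X<x_\ell$, which has probability $p$. Therefore
$$L_i(z)\le B_i\le U_i(z)\qquad\text{for }z\in\{x_\ell,\,qx_\ell\}.\tag{2}$$

When $X\ge x_\ell$, let $X^-$ and $X^+$ be $X$ rounded down and up to the mesh. Each is within a factor $q$ of $X$. We use $X^+$ only in part (b), where it exists because $p_1\le x_1$. Taking the minus sign for LPlower and the plus sign for LPupper, define $h_j$ by
$$h_jx_j=q^{\pm1}\Pr[X\ge x_\ell,\ X^\pm=x_j].$$
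Then $\sum_{j\le\ell}h_jx_j=q^{\pm1}(1-p)$, so Constraint 3 holds. Moreover, $A_i=q^{\pm1}\,\mathbb E'b_i(X^\pm)$.

**Constraint 2.** Apply $\mathbb E'$ to Lemma 2, with $(u,v)=(X^-,X)$ for LPlower and $(u,v)=(X,X^+)$ for LPupper. We obtain
$$\begin{aligned}
&\text{LPlower:}&B_i&\le q^{i+1}A_i,&qA_i&\le R_iB_i+b_i(\hat x_i),\\
&\text{LPupper:}&A_i&\le q^{i+1}B_i,&B_i&\le R_iA_i/q+b_i(q\hat x_i).
\end{aligned}$$
Since $R_i/q=1+\epsilon_{3,i}$, these inequalities and (2) give Constraint 2 in both programs.

**The objective.** View the histogram as $h_j$ divisible items of weight $x_j$ for each $j\le\ell$, together with $G$ filler items of weight $x_{\ell+1}$. Choose $idx$ and $c$ so that $V$ is the total weight of the $G$ heaviest items. Then Constraints 1 and 4 hold.

A password with $p_w\ge x_\ell$ contributes $q^{\pm1}p_w/p_w^\pm$ items of weight $p_w^\pm$, its rounded probability.

- In LPlower this is at most one item, of weight at most $p_w$, and filler weighs nothing. Hence $\mathtt{LPLB}(S,G)\le V\le\lambda_G$.
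- In LPupper this is at least one item, of weight at least $p_w$, and a filler item outweighs any password below the mesh. Hence $\mathtt{LPUB}(S,G)\ge V\ge\lambda_G$. ∎

### D. The Conditions in Part (b)

The condition $p_1\le x_1$ is necessary because $\mathtt{LPUB}(S,1)\le x_1$ for every sample.

Condition $(*)$ is used only when $\hat x_i<X<q\hat x_i$. It can be dropped if $b_i(q\hat x_i)$ is replaced by $b_i(\hat x_i)$ in LPupper.

It can also be dropped, with no change to the program, if $q\hat x_i$ is a mesh point. In that case $\hat x_i<X<q\hat x_i$ forces $X^+\le q\hat x_i$, so
$$b_i(X)\le b_i(\hat x_i)=R_i\,b_i(q\hat x_i)\le R_i\,b_i(X^+).$$
This is the case that the argument in [1] handles. That argument estimates a ratio for passwords whose *rounded* probability is at most $q\hat x_i$, and applies the estimate to those whose *true* probability is at most $q\hat x_i$.

## IV. The Failure Probability

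The statement in [1] has
$$\delta_{\mathrm{BL}}=2\sum_{i=0}^{i'}\exp(-2t_i^2/N)$$
in place of $\delta$. Theorem 2 attains this value once every tolerance is doubled. In this section we show that the term $i=0$ must change, and that in practice the others need not. The proofs are in Appendix A.

### A. Counterexamples to the Printed Value

Intuitively, $\delta_{\mathrm{BL}}$ treats $F_1$ as having variance at most $N/4$. For the uniform distribution on $2N$ passwords, the classical formula [9] gives a variance of about $0.33N$. Uniform distributions also make the programs themselves fail too often.

**Theorem 3.** *For every sufficiently large even $N$, each of the inequalities $\lambda_G\ge\mathtt{LPLB}(S,G)$ and $\lambda_G\le\mathtt{LPUB}(S,G)$ fails with probability greater than $\delta_{\mathrm{BL}}$ for some uniform distribution and some choice of parameters. The parameters have $i'=0$ and satisfy the hypotheses of both [1] and Theorem 2.*

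### B. Recovering the Remaining Terms

For $k\ge2$ the mean of $F_k$ is well below $N/4$, and a Poisson-type tail bound takes advantage of this.

**Lemma 3.** *If $N\ge2\cdot10^5$, $k\ge2$ and $0\le t\le N/20$, then*
$$\Pr[|F_k-\mathbb EF_k|>t]\le2\exp(-2t^2/N).$$

Using Lemma 3 in place of Theorem 1 for $i\ge1$ gives the following.

**Corollary 4.** *If $N\ge2\cdot10^5$ and $\epsilon_{2,i}\le0.1$ for $1\le i\le i'$, then Theorem 2 holds with*
$$\delta=2\exp\left(-\frac{t_0^2}{2N}\right)+2\sum_{i=1}^{i'}\exp\left(-\frac{2t_i^2}{N}\right).$$

### C. Parameter Setting

The eight datasets in [1] have $N\ge541016$. They are analyzed with $q=1.002$, $i'=4$, $\hat x_i\le18.5/N$ and $\epsilon_{2,i}<0.013$. The ratio $b_i(q\hat x_i)/b_i(q^2\hat x_i)$ is then below $1.04$, so $(*)$ holds. Also $p_1\le x_1$ unless a single password has probability above $0.998$.

Corollary 4 therefore applies. It gives $\delta<0.21$ for these parameters as they stand. It gives the advertised $\delta<0.01$ once $\epsilon_{2,0}$, which is below $0.003$, is doubled. We have not rerun the programs, and Theorem 3 does not imply that any numerical bound reported in [1] is wrong.

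## V. Conclusion

The linear programming bounds on $\lambda_G$ follow from the Good–Turing identity, bounded differences, and one estimate for the binomial density, applied to the probability of a random password. The printed confidence needs a correction, which for large samples is confined to the first constraint. We leave open the best constant for that constraint, whether Lemma 3 holds for all $N$ and $t$, and whether $(*)$ can be removed.

## Appendix A. Missing Proofs of Section IV

### A. Proof of Theorem 3

Take $i'=0$, $q=1+10^{-5}$, $x_\ell=10^{-4}/N$ and $\hat x_0=10/N$. For large $N$, condition $(*)$ holds, $0<\epsilon_{3,0}<10^{-4}$, and $b_0(q\hat x_0)\le b_0(\hat x_0)<5\cdot10^{-5}$. We use the language of items from Section III-C.

**The upper bound.** Let $\mathcal P$ be uniform on $m=3N/2$ passwords. Take $G=m$, so that $\lambda_G=1$, and $\epsilon_{2,0}=0.48$. Then $\delta_{\mathrm{BL}}=2e^{-0.4608N}$.

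By Stirling's formula, all $N$ samples are distinct with probability $e^{-(\gamma+o(1))N}$, where $\gamma=1-\frac12\ln3<0.451$. This exceeds $\delta_{\mathrm{BL}}$ for large $N$. On this event $F_1=N$, and Constraint 2 of LPupper forces $A_0+p>0.519$.

Suppose a feasible point has $V\ge1$. The non-filler items counted by $V$ number at most $G$, and their total weight $W$ satisfies $1-Gx_\ell\le W\le q$. The function $se^{-s}$ is concave on $[0,2]$ and decreasing afterwards, so for $s\ge0$ it lies below its tangent at $2/3$:
$$se^{-s}\le e^{-2/3}\left(\frac49+\frac s3\right).$$
Since $b_0(x)\le e^{-Nx}$, these items contribute at most
$$e^{-2/3}\left(\frac{4G}{9N}+\frac W3\right)<0.5135$$
to $A_0$. By Constraint 3, the remaining mesh items and $p$ together contribute at most $q-W\le1.6\cdot10^{-4}$ to $A_0+p$. Thus $A_0+p<0.514$, a contradiction. Hence $\mathtt{LPUB}(S,G)<\lambda_G$ on this event.

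**The lower bound.** Let $\mathcal P$ be uniform on $m=6N$ passwords. Take $G=1$, so that $\lambda_G=1/m$, and $\epsilon_{2,0}=0.844$. Then $\delta_{\mathrm{BL}}<2e^{-1.424N}$.

The sample consists of $N/2$ distinct passwords, each occurring twice, with probability
$$\frac{(N-1)!!\;m!}{(m-N/2)!\;m^N}=e^{-(\gamma'+o(1))N},\qquad\gamma'=1+\frac{\ln6}2-\frac{11}2\ln\frac{12}{11}<1.418.$$
This exceeds $\delta_{\mathrm{BL}}$ for large $N$. On this event $F_1=0$, and Constraint 2 of LPlower forces $A_0+p\,b_0(qx_\ell)<0.845$.

Suppose a feasible point has $V\le1/m$. As $G=1$, the value $V$ is an average of weights that are at least $x_{idx}$, so $x_{idx}\le1/m$. All items heavier than $1/m$ are therefore counted by $V$, and their total weight is at most $1/m$. Constraint 3 now gives, for large $N$,
$$A_0+p\,b_0(qx_\ell)\ge\left(\frac1q-\frac1m\right)\left(1-\frac1m\right)^N>0.846,$$
because the middle expression tends to $e^{-1/6}/q$. This is a contradiction. Hence $\mathtt{LPLB}(S,1)>\lambda_1$ on this event. ∎

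### B. Proof of Lemma 3

We may assume $t\ge260$, since otherwise the claimed bound exceeds $1$. Call a password *light* if $p_w\le1/13$. Let $Z$ count the light passwords that occur exactly $k$ times, and let $\mu=\mathbb EZ$. At most $12\le t/20$ passwords are not light, so it suffices to bound $\Pr[|Z-\mu|>0.95t]$.

**The mean.** We claim that $\mu\le0.185N$. For $k\ge6$ this follows from $F_k\le N/6$. For $2\le k\le5$, put $s=(N-k)x$ and observe that
$$b_k(x)\le\frac{Nx}k\left(\frac N{N-k}\right)^{k-1}\frac{s^{k-1}e^{-s}}{(k-1)!}\le\frac{Nx}2\cdot\frac{1.001}e.$$
Summing over $x=p_1,p_2,\ldots$ proves the claim.

**An elementary inequality.** Let $\alpha=0.9$. For $0\le x\le1/13$ and $0<\rho\le1.3$,
$$x(\rho^\alpha-1)\le\alpha\ln\bigl(1+x(\rho-1)\bigr).\tag{3}$$
Indeed, the right side minus the left vanishes at $\rho=1$, and for $x>0$ its derivative in $\rho$ has the sign of $\rho^{0.1}-1-x(\rho-1)$. This last function vanishes at $1$ and has derivative $0.1\rho^{-0.9}-x\ge0$. The difference is therefore minimized at $\rho=1$.

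**The exponential moment.** Let $|\theta|\le1/4$. For each light $w$, let $W_w(n)$ be the conditional expectation of $\exp(\theta\,\mathbf 1[w\text{ occurs exactly }k\text{ times}])$ given the first $n$ samples.

Given these samples, $W_w(n+1)$ equals some value $a_w$ if the next sample is not $w$, and $a_w\rho_w$ if it is. Both values lie between $1$ and $e^\theta$, so $\rho_w\le e^{1/4}<1.3$. Also $W_w(n)=a_w(1+p_w(\rho_w-1))$. Over any finite set of light passwords, $1+y\le e^y$ and (3) give
$$\mathbb E\Bigl[\prod_wW_w(n+1)^\alpha\Bigm|\text{first }n\text{ samples}\Bigr]
=\Bigl(1+\sum_wp_w(\rho_w^\alpha-1)\Bigr)\prod_wa_w^\alpha\le\prod_wW_w(n)^\alpha.$$
Thus the product is a supermartingale. We have $W_w(0)=1+b_k(p_w)(e^\theta-1)$. Comparing times $0$ and $N$, and passing to all light passwords by bounded convergence, we obtain
$$\mathbb E\,e^{\alpha\theta Z}\le\exp\bigl(\alpha\mu(e^\theta-1)\bigr).$$

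**The tails.** Take $\theta=\pm5t/N$, so that $|\theta|\le1/4$ and $e^\theta-1-\theta\le0.545\,\theta^2$. By Markov's inequality, each of the two tails has probability at most
$$\exp\Bigl(-0.9\,\bigl(0.95\cdot5-0.185\cdot0.545\cdot25\bigr)\frac{t^2}N\Bigr)\le\exp(-2t^2/N).\qquad∎$$
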